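# A Short Proof of the Locality of Action Domination

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the rewards, the transitions and the policy of a decision process vary smoothly, one expects the values of actions to vary smoothly too. Rachelson and Lagoudakis (2010) made this precise: if $\gamma L_p(1+L_\pi)<1$, the $Q$-function of a Lipschitz policy in a Lipschitz Markov Decision Process has Lipschitz constant at most $L_r/(1-\gamma L_p(1+L_\pi))$. We derive their theorem from a one-step estimate and a geometric sum. The proof uses no Bellman equation, value iteration, fixed-point theorem or coupling of trajectories. It covers stochastic policies, unbounded spaces and unbounded rewards, with the original constant. Its ingredients are known, and the simplification consists in showing that they suffice.

## 1 Introduction

An agent that has identified the best action in one state would like to reuse this knowledge in nearby states. Rachelson and Lagoudakis (2010) showed how far it may safely do so. Their main theorem bounds the Lipschitz constant of a policy's $Q$-function, and the *influence radius* of an action follows from that bound.

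The usual proofs study the $Q$-function through the Bellman equation. They show that a Bellman backup preserves smoothness, and must then transfer this property to a limit or a fixed point. Our starting point is that, for a fixed policy, each reward can be treated separately. The expected reward at time $t$ is a function of the starting point, obtained by averaging the reward function $t$ times. Each averaging multiplies its Lipschitz constant by at most $L_p(1+L_\pi)$, and it only remains to add up.

Harder and Peitz (2024) also argue term by term, but they assume that random trajectories have already been coupled so as to diverge at a controlled rate. Following functions instead of trajectories, as in Ollivier (2009), removes the need for that assumption.

We first fix the setting (Section 2), then prove the main theorem (Section 3) and recover the influence radius (Section 4). We compare the argument with earlier proofs (Section 5) before concluding (Section 6).

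## 2 Markov Decision Processes

### 2.1 Definitions and notations

Consider a Markov Decision Process (MDP) $\langle S,A,p,r\rangle$ with metric state and action spaces $(S,d_S)$ and $(A,d_A)$, and a discount factor $\gamma\in[0,1)$. We write $x=(s,a)$ for the elements of $X=S\times A$ and set
$$d(x,\hat x)=d_S(s,\hat s)+d_A(a,\hat a).$$

A stationary policy $\pi$, possibly stochastic, generates a Markov chain $x_t=(s_t,a_t)$ with $s_{t+1}\sim p(\cdot|x_t)$ and $a_{t+1}\sim\pi(\cdot|s_{t+1})$. The expectation of a function $f$ one step after $x$ is
$$Mf(x)=\int_S\int_A f(s',a')\,\pi(da'|s')\,p(ds'|x).$$
The expected reward $t$ steps after $x$ is therefore $M^tr(x)$, and the $Q$-function is the discounted sum of these expected rewards:
$$Q^\pi(x)=\sum_{t=0}^\infty\gamma^t M^tr(x).\tag{1}$$
For bounded rewards, the sum plainly converges and may be exchanged with the expectation. Proposition 1 checks both facts for unbounded rewards.

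### 2.2 Lipschitz continuity of an MDP

Let $\|f\|_L$ denote the smallest Lipschitz constant of a real function $f$. The Kantorovich distance between two Borel probability distributions is
$$K(\mu,\nu)=\sup_{\|f\|_L\le1}\left|\int f\,d\mu-\int f\,d\nu\right|.$$
As this definition requires, Lipschitz functions are taken to be integrable under the distributions being compared. Rescaling $f$ gives, for every Lipschitz $f$,
$$\left|\int f\,d\mu-\int f\,d\nu\right|\le\|f\|_L\,K(\mu,\nu).\tag{2}$$

The MDP is $(L_p,L_r)$-Lipschitz continuous, and the policy is $L_\pi$-Lipschitz continuous, if for all $x,\hat x\in X$ and $s,\hat s\in S$,
$$\begin{aligned}
K\big(p(\cdot|x),p(\cdot|\hat x)\big)&\le L_p\,d(x,\hat x),\\
|r(x)-r(\hat x)|&\le L_r\,d(x,\hat x),\\
K\big(\pi(\cdot|s),\pi(\cdot|\hat s)\big)&\le L_\pi\,d_S(s,\hat s).
\end{aligned}$$
For deterministic policies, the last line is the original condition $d_A(\pi(s),\pi(\hat s))\le L_\pi d_S(s,\hat s)$. For stochastic policies, Rachelson and Lagoudakis leave the distance unspecified, and we use the standard reading (Maran, Metelli, & Restelli 2023).

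We assume these three conditions throughout and write $\kappa=L_p(1+L_\pi)$.

## 3 Lipschitz Continuity of Value Functions

The only estimate we need measures how much smoothness can be lost in one step.

**Lemma 1** (Lipschitz continuity of the one-step expectation)**.** *For every Lipschitz function $f:X\to\mathbb R$, the function $Mf$ is well defined and $\|Mf\|_L\le\kappa\|f\|_L$.*

*Proof.* Let $g(s)=\int f(s,a)\,\pi(da|s)$. Then
$$g(s)-g(\hat s)=\int\big[f(s,a)-f(\hat s,a)\big]\pi(da|s)+\int f(\hat s,a)\big[\pi(da|s)-\pi(da|\hat s)\big].$$
In absolute value, the first term is at most $\|f\|_L\,d_S(s,\hat s)$, and the second is at most $\|f\|_L L_\pi d_S(s,\hat s)$ by (2). Hence $\|g\|_L\le(1+L_\pi)\|f\|_L$. Since $Mf(x)=\int g(s')\,p(ds'|x)$, a second use of (2) gives $\|Mf\|_L\le L_p\|g\|_L\le\kappa\|f\|_L$. □

The theorem of Rachelson and Lagoudakis now takes one line.

**Theorem 1** (Lipschitz continuity of the $Q$-function)**.** *If $\gamma L_p(1+L_\pi)<1$, then $Q^\pi$ is $L_Q$-Lipschitz continuous on $S\times A$, where*
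$$L_Q=\frac{L_r}{1-\gamma L_p(1+L_\pi)}.$$

*Proof.* By (1) and $t$ applications of Lemma 1 to the term of index $t$,
$$|Q^\pi(x)-Q^\pi(\hat x)|\le\sum_{t=0}^\infty\gamma^t\big|M^tr(x)-M^tr(\hat x)\big|\le\sum_{t=0}^\infty(\gamma\kappa)^tL_r\,d(x,\hat x)=L_Q\,d(x,\hat x).\qquad\square$$

The original statement takes the existence of $Q^\pi$ for granted. For completeness, we show that it follows from Lemma 1, so that no boundedness assumption is hidden in (1).

**Proposition 1** (Existence of the $Q$-function)**.** *If $\gamma\kappa<1$, then $\sum_t\gamma^tE\big(|r(x_t)|\,\big|\,x_0=x\big)$ is finite for every $x$. Consequently, the series (1) converges absolutely and equals $E\big(\sum_t\gamma^tr(x_t)\,\big|\,x_0=x\big)$.*

*Proof.* Let $u_t=M^t|r|$, so that $u_t(x)=E\big(|r(x_t)|\,\big|\,x_0=x\big)$. Fix $x$ and let $c=E\big(d(x,x_1)\,\big|\,x_0=x\big)$. Lemma 1, applied to $d(x,\cdot)$ and to $|r|$, shows that $c<\infty$ and $\|u_t\|_L\le\kappa^tL_r$. Thus
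$$u_{t+1}(x)=Mu_t(x)\le u_t(x)+c\,\kappa^tL_r,$$
and so $u_t(x)\le|r(x)|+cL_r\,t\max(1,\kappa)^t$. Since $\gamma\max(1,\kappa)<1$, the sum $\sum_t\gamma^tu_t(x)$ is finite. The last assertion follows from Fubini's theorem. □

Nothing is lost along the way. Take $S=A=\mathbb R$, $r(s,a)=L_r(s+a)$, the transition $s'=L_p(s+a)$ and the policy $\pi(s)=L_\pi s$. Then $Mr=\kappa r$, so $Q^\pi=r/(1-\gamma\kappa)$ and $\|Q^\pi\|_L=L_Q$. Maran, Metelli, and Restelli (2023) showed tightness with a similar single-action example.

## 4 Influence Radius

Suppose that an action $a^*$ dominates in state $s$, with domination value
$$\Delta^\pi(s)=Q^\pi(s,a^*)-\sup_{a\ne a^*}Q^\pi(s,a)>0.$$
The passage from smoothness to locality is the argument of Rachelson and Lagoudakis, which we only condense.

**Theorem 2** (Influence radius)**.** *If $Q^\pi$ is $L_Q$-Lipschitz continuous, then $a^*$ maximizes $Q^\pi(\hat s,\cdot)$ whenever $d_S(s,\hat s)\le\Delta^\pi(s)/(2L_Q)$. It is the only maximizer when the inequality is strict.*

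*Proof.* Moving from $s$ to $\hat s$ changes the value of each action by at most $L_Qd_S(s,\hat s)$. Hence, for every $a\neq a^*$,
$$Q^\pi(\hat s,a^*)-Q^\pi(\hat s,a)\ge\Delta^\pi(s)-2L_Q\,d_S(s,\hat s).\qquad\square$$

## 5 Related work

The use of the Kantorovich distance to establish Lipschitz continuity of value functions goes back at least to Hinderer (2005). We know of four routes to Theorem 1 or its close variants. Each needs an estimate like Lemma 1, together with a further step that Section 3 avoids.

The first route is *value iteration*. Rachelson and Lagoudakis (2010) alternate between the finite-horizon functions $Q_n^\pi$ and $V_n^\pi$, derive an affine recurrence for their Lipschitz constants, solve it and pass to the limit. Asadi, Misra, and Littman (2018) proceed likewise for generalized value iteration. The constants in that recurrence are the partial sums of our geometric series. Treating the rewards separately makes both the approximating functions and the recurrence unnecessary.

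The second route is a *fixed-point argument*, used for state values by Dann, Mansour, and Mohri (2026, Proposition 16). One bounds the effect of a Bellman backup on Lipschitz constants and finds the constant that it preserves. A complete proof on these lines also needs a function space in which the backups converge to the true value function. This step cannot be skipped. On $S=\mathbb R$, with one action, $s'=2s$, $r=0$ and $\gamma=1/4$, we have $\gamma\kappa=1/2$, yet the non-Lipschitz function $s^2$ solves the Bellman equation. The usual remedy is Banach's theorem in the supremum norm, which covers bounded rewards only.

The third route goes through *discounted occupancy measures*. In the course of a perturbation bound, Metelli (2024, Section 4.1) uses their flow equation to show that the Kantorovich distance $D$ between the measures started at $s$ and $\hat s$ satisfies $D\le(1-\gamma)d_S(s,\hat s)+\gamma\kappa D$. Solving for $D$ requires knowing that it is finite, which takes a separate argument on unbounded spaces. Our proof never has the unknown quantity on both sides.

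The fourth route, and the closest to ours, uses *coupled trajectories*. Harder and Peitz (2024, Corollary 1) sum the same geometric series. They work on a bounded space and assume random maps $\Phi_t$ that realize the dynamics and satisfy $E\,d(\Phi_t(x),\Phi_t(\hat x))\le L^td(x,\hat x)$. The hypotheses of Theorem 1 do not supply such maps with $L=\kappa$. Take one action and three states at mutual distance 1, each jumping uniformly to one of the other two, so that $\kappa=1/2$. A random map realizing this transition almost surely has no fixed point, so it is not constant and separates at least two of the three pairs. Some pair therefore has expected distance at least $2/3$. One can instead couple two trajectories at a time, but the standard construction calls on Kantorovich–Rubinstein duality and a measurable choice of couplings. Lemma 1 needs only the definition of $K$.

We claim no novelty for the individual tools. Lemma 1 is the one-step computation underlying the original proof, written for an arbitrary function and a stochastic policy, and Metelli (2024) uses its state-space counterpart. Iterating such a bound on the averaging operator is standard in the theory of Markov chains (Ollivier 2009; Joulin & Ollivier 2010). Asadi, Misra, and Littman (2018, Theorem 2) also sum term by term, in order to compare the values of two different models.

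## 6 Conclusion and Future Work

We have proved the theorem of Rachelson and Lagoudakis at full strength by applying one estimate to each term of the series that defines $Q^\pi$. The proof is simpler than the earlier ones known to us in a specific sense: it keeps their common one-step estimate and replaces everything else by a geometric sum. The gain comes from removing steps rather than from a new technique. For bounded rewards, where the fixed-point proof is already short, it is modest.

The argument relies on the linearity of policy evaluation. Nonlinear backups, such as those of generalized value iteration, do not directly admit the expansion (1), and it would be interesting to find an equally direct treatment for them.
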